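# Causal Discovery for Zero-Inflated Count Data with Feedback Loops, Hidden Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene regulatory networks contain feedback loops, and only some of their components are measured. Identifiability theorems for zero-inflated count data typically exclude both features. We study networks in which every count evolves by births and deaths toward a zero-inflated generalized hypergeometric distribution set by its parents, and in which each unit is observed once, at equilibrium. For saturating additive mechanisms, we prove that the joint distribution of two counts determines whether either directly regulates the rate of the other. The rest of the network may be unobserved and may contain any number of confounders, mediators and cycles. The theorem holds at every parameter value, without faithfulness and without knowledge of the count families, links, zero-inflation probabilities or degradation rates. The identifying criterion is an explicit ratio of generating functions. It survives unknown selection bias, gives the sign of every monotone edge and, under a summability condition, recovers the response curve of an activator up to a scale factor. A plug-in version recovers the graph consistently.

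**Keywords:** Birth–death process; Causal identifiability; Directed cyclic graph; Latent confounding; Single-cell RNA-sequencing; Zero-inflated count data.

## 1. Introduction

An association between two genes can arise because one regulates the other, because the two form a feedback loop, or because both are connected to something that was not measured. It can also be created by the way cells enter the sample. Causal discovery from observational data requires a model under which these explanations produce different distributions.

This paper concerns the zero-inflated counts produced by single-cell RNA-sequencing. Choi and Ni (2023) introduced zero-inflated generalized hypergeometric directed acyclic graphs (ZiG-DAGs) for such data. Their identifiability theory assumes that there are no cycles, no unmeasured confounders and no selection bias, and they pose the removal of the first two assumptions as open directions. The combination of discrete data, feedback and hidden confounding remains on the research agenda of the recent review by Ni (2026).

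Under acyclicity and causal sufficiency, identifiability is known for Poisson and generalized hypergeometric models (Park and Raskutti, 2015; Park and Park, 2019) and for several zero-inflated models (Choi et al., 2020; Yu et al., 2020). Recent work treats thinning models (Gao et al., 2026) and semiparametric generalized linear models (Song et al., 2026). Zhang and Li (2026) allow confounding in a latent acyclic model for counts by using interventions. When cycles and hidden variables occur together, the target is usually an equivalence class, both for methods based on conditional independence (Mooij and Claassen, 2020) and for linear non-Gaussian models (Dai et al., 2026).

A standard way to give meaning to feedback is to regard the data as drawn from the equilibrium of a Markov process (Lauritzen and Richardson, 2002). In general an equilibrium does not determine the dynamics (Weinreb et al., 2018). For diffusions, positive results recover the drift given a graph without two-cycles (Dettling et al., 2023; Schwank and Drton, 2026), recover some edge signs given the graph (van Seeventer and Salehkaleybar, 2026), or use higher cumulants in fully observed linear systems (Recke and Hansen, 2026). The closest work for counts is that of Wittenstein et al. (2022). They use stationary balance equations to estimate a production rate inside an incompletely observed network, given the variables on which that rate depends. Leibovich (2025) proposes a snapshot method for orienting interactions, and Joly-Smith et al. (2024) detect causal influence with the help of an engineered reporter gene. To our knowledge, no earlier theorem decides the presence of a direct edge from observational counts when feedback and hidden variables of unknown structure are both allowed.

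We prove such a theorem. We retain the node-level mechanisms of Choi and Ni (2023), let them act through birth–death dynamics on an arbitrary directed graph, and assume that regulation saturates. The presence of an edge $k\to j$ is then determined by the distribution of $(X_j,X_k)$ alone. Hence all edges among the observed nodes are identifiable, including two-cycles and edges whose endpoints share a hidden cause. The information lies in the upper tail of $X_j$. Tails have been used for causal discovery by Gnecco et al. (2021), who detect ancestral relations in heavy-tailed linear DAGs. In our setting they separate direct edges from all indirect connections.

Section 2 defines the model and Section 3 states the identifiability results. Section 4 gives a consistent algorithm, Section 5 gives examples that mark the limits of the theory, and Section 6 concludes. Proofs are in the appendices.

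## 2. Cyclic Networks for Observational Zero-Inflated Count Data

### 2.1 Notation and Background

Let $\mathbb N=\{0,1,\dots\}$ and let $V$ be a finite set of nodes carrying counts $X=(X_j)_{j\in V}$. Only the nodes in a subset $O\subset V$ are observed, and the size of $V$ is unknown. There is also an unobserved state $U$ in a standard Borel space $\mathcal U$, which may represent cell type, environment or promoter configurations. We write $e_j$ for the $j$th unit vector, $x_{-j}$ for $x$ without its $j$th coordinate, and $|x|=\sum_jx_j$.

Take positive numbers $a_1,\dots,a_p,b_1,\dots,b_q$ with $m=p-q\le1$, and put

$$
r(n)=\frac{\prod_i(a_i+n)}{\prod_i(b_i+n)},\qquad c(n)=\frac{r(0)\cdots r(n-1)}{n!},\qquad F(\lambda)=\sum_{n\ge0}c(n)\lambda^n .
$$

The generalized hypergeometric distribution of Kemp (1968), inflated at zero with probability $\pi\in[0,1)$, has mass function

$$
\pi\,1\{n=0\}+(1-\pi)\,c(n)\lambda^n/F(\lambda). \tag{1}
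$$

The rate parameter $\lambda$ has domain $(0,\infty)$ if $m\le0$ and $(0,1)$ if $m=1$. The Poisson and hyper-Poisson families have $m=0$, and the negative binomial family has $m=1$.

By detailed balance, (1) is the equilibrium of the chain with death rate $n$ and birth rate $\lambda r(n)\kappa^{1\{n=0\}}$, where

$$
\kappa=\frac{1-\pi}{1-\pi+\pi F(\lambda)} .
$$

Thus zero inflation amounts to a slower escape from zero. Birth–death representations of count distributions are classical; see Skulpakdee and Hunkrajok (2026) for inflated families.

### 2.2 Zero-Inflated Generalized Hypergeometric Directed Cyclic Graphs

Give each node its own family $(r_j,m_j)$, a degradation rate $\gamma_j>0$, and a link $h_j$ with a continuous positive derivative on the domain of its rate parameter.

**Definition 1 (ZiG-DCGs)** *A ZiG-DCG is a Markov jump process on $\mathbb N^V\times\mathcal U$ with transitions*

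$$
\begin{aligned}
x&\to x+e_j &&\text{at rate } B_j(x,u)=\gamma_j\lambda_j\,r_j(x_j)\,\kappa_j^{1\{x_j=0\}},\\
x&\to x-e_j &&\text{at rate } \gamma_jx_j,\\
u&\to du' &&\text{at rate } Q(x,u;du').
\end{aligned} \tag{2}
$$

*Here $\kappa_j$ is computed from $\lambda_j$ and $\pi_j$, the zero-inflation probability $\pi_j$ is any measurable function of $(x_{-j},u)$, and*

$$
h_j\big(\lambda_j(x_{-j},u)\big)=\sum_{k\ne j}g_{jk}(x_k)+\nu_j(u) \tag{3}
$$

*with $\nu_j$ measurable. The graph has an edge $k\to j$ if and only if $g_{jk}$ is not constant.*

If an intervention holds everything except $X_j$ fixed, then $X_j$ relaxes to the distribution (1) with parameters $\lambda_j$ and $\pi_j$. This is the mechanism of a nonlinear ZiG-DAG. Here all nodes move concurrently, so the graph may have cycles. The latent state may affect every node and may be affected by every node. Taking $Q=0$ gives a static confounder with an arbitrary distribution. Edges are defined through $\lambda_j$ because dependence through $\pi_j$ alone is not identifiable (Section 5.1).

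The data are independent draws of $X_O$ from a stationary distribution $P$ of the process. We do not assume that $P$ is unique.

## 3. Identifiability Theory

We require the mechanisms to saturate.

**Condition 2** *For all $j\neq k$:*

*(i) $\lambda_j$ takes values in a compact subset of its domain, and $\sup\pi_j<1$;*

*(ii) $\sup_y\,(1+y)\,|g_{jk}(y+1)-g_{jk}(y)|<\infty$;*

*(iii) $\sup_{x,u}Q(x,u;\mathcal U)<\infty$.*

Part (i) gives each gene a basal and a maximal rate parameter. Part (ii) holds for Hill functions, logistic functions and every function that is eventually constant. None of the bounds needs to be known. The generator $\mathcal L$ satisfies $\mathcal L|x|\le C-c|x|$ for some $c>0$. Hence the process does not explode, and a stationary distribution exists if, for example, $\mathcal U$ is finite or $Q=0$ (Meyn and Tweedie, 1993).

Fix distinct nodes $j$ and $k$. For $y\in\mathbb N$ and $z>0$, define

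$$
G_y(z)=\sum_{n\ge0}\frac{z^n}{(n!)^{m_j}}\,P(X_j=n,\,X_k=y).
$$

This is an ordinary generating function for Poisson-type nodes and an exponential one for negative binomial nodes. Define the scores

$$
A_y(z)=\frac{G_{y+1}(z)}{z\,G_y(z)},\qquad R_y(z)=\frac{G_y(z)}{z\,G_{y+1}(z)},\qquad S_Y(z)=\sum_{y=0}^{Y}\{A_y(z)+R_y(z)\}, \tag{4}
$$

with $R_{-1}=0$. All limits of scores are taken as $z\to\infty$. Let $\Lambda_j$ be the essential supremum of $\lambda_j$ under $P$, and let $\Lambda_{jk}(y)$ be its essential supremum on $\{X_k=y\}$.

We begin with a general result that uses neither additivity nor the exact form of (1). For a function $\Theta(x,u)$, put

$$
\|\Theta\|=\sup|\Theta|+\max_{l\in V}\,\sup_{x,u}\,(1+x_l)\,|\Theta(x+e_l,u)-\Theta(x,u)| .
$$

Under Condition 2, every node $l$ of a ZiG-DCG satisfies, uniformly in $(x,u)$ and for some $c>0$,

$$
B_l=\gamma_l(1+x_l)^{m_l}\Big\{\lambda_l+O\Big(\frac1{1+x_l}\Big)\Big\},\qquad B_l\ge c\,(1+x_l)^{m_l},\qquad \|\lambda_l\|<\infty . \tag{5}
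$$

The last property holds because $h_l^{-1}$ is Lipschitz on compact intervals.

**Proposition 3** *Consider a process with the deaths and latent jumps of (2), and with any birth rates satisfying (5). Assume that each $\lambda_l$ is a function of $(x_{-l},u)$ with values in a compact subset of its domain, and that Condition 2(iii) holds. Then every stationary distribution has the following properties.*

*(a) For each $y$, $P(X_j=n,X_k=y)=\Lambda_j^n\,(n!)^{m_j-1}e^{o(n)}$ as $n\to\infty$.*

*(b) If $\Lambda_{jk}(y)<\Lambda_j$, then $\liminf\,(A_y+R_{y-1})>0$.*

*(c) If $\lambda_j$ does not depend on $x_k$, then $A_y\to0$ and $R_y\to0$ for every $y$.*

By (a), the distribution of the pair determines $m_j$ and $\Lambda_j$, and hence the scores. The error term in (5) may depend on the whole state. It therefore also accommodates state-dependent shape parameters and autoregulation that levels off at rate $1/x_l$.

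The idea behind (b) is as follows. To reach a very large count $n$, node $j$ must have kept its rate near the ceiling $\Lambda_j$ until about $1/n$ time units before the observation. If the value $X_k=y$ prevents this, then $X_k$ must have jumped to $y$ within that last interval. The value $y$ is then less likely than one of its neighbors by a factor of order $n$.

Part (c) is the main difficulty. Conditioning on a large $X_j$ can push distant ancestors to large values, so that $\{X_k=y\}$ becomes extremely rare even when $k$ is not a parent. We show that a ratio of order $n$ between neighboring values would force this event to be exponentially rare, which (a) forbids.

**Theorem 4** *Let $P$ be a stationary distribution of a ZiG-DCG satisfying Condition 2. If $k\to j$ is an edge, then $\liminf S_Y>0$ for every $Y$ such that $\min_{y\le Y}g_{jk}(y)<\sup g_{jk}$. If $k\to j$ is not an edge, then $S_Y\to0$ for every $Y$.*

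*Consequently, two such models with the same bivariate distributions on $O$ have the same edges among the nodes of $O$. The two models may differ in their hidden nodes, latent processes, count families, links, zero-inflation probabilities and degradation rates.*

There is no exceptional set of parameters and no minimum edge strength. No combination of confounders and indirect paths can imitate a direct edge or cancel one. The same scores also describe how an edge acts. Put $\theta_j=\Lambda_j$ if $m_j=1$, and $\theta_j=0$ otherwise.

**Theorem 5** *In the setting of Theorem 4, let $k\to j$ be an edge.*

*(a) If $g_{jk}$ is nonincreasing, then $\liminf R_{y-1}>0$ for every $y$ with $g_{jk}(y)<g_{jk}(0)$.*

*(b) If $g_{jk}$ is nondecreasing, then $R_y\to0$ for every $y$. If in addition $\sum_y\{g_{jk}(\infty)-g_{jk}(y)\}^2<\infty$, then for every $y$,*

$$
\lim_{z\to\infty}(y+1)A_y(z)=\frac{\gamma_j}{\gamma_k}\,(1-\theta_j)\,\{\Lambda_j-\Lambda_{jk}(y)\}. \tag{6}
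$$

Thus activation is distinguishable from repression. The summability condition holds for Hill functions with exponent above $1/2$. Under the log link,

$$
\Lambda_{jk}(y)=\Lambda_j\exp\{g_{jk}(y)-g_{jk}(\infty)\},
$$

so (6) identifies the curve $1-\exp\{g_{jk}(y)-g_{jk}(\infty)\}$ up to the factor $\gamma_j/\gamma_k$. If the ratio of the two half-lives is known, it identifies $g_{jk}$ up to an additive constant.

Because the graph is determined by orders of magnitude, it is unaffected by bounded distortions of the distribution. Suppose that a cell may be excluded from the sample (selection) and that some of its counts may be recorded as zero (dropout). Both may occur through an unknown random mechanism that depends on the entire state.

**Corollary 6** *In the setting of Theorem 4, suppose that in every state the probability of being selected with $X_j$ and $X_k$ intact is at least some $c>0$. Compute the scores from the recorded distribution.*

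*(a) Under selection alone, Theorem 4 remains true, and the signs of monotone edges remain identifiable.*

*(b) Under selection and dropout, the same holds with the sum in (4) starting at $y=1$ and with $Y$ sufficiently large, provided that every edge has $g_{jk}(y)<\sup g_{jk}$ for some $y\ge2$.*

The proviso in (b) holds for every strictly monotone effect.

## 4. Algorithm

Theorem 4 treats each ordered pair separately, so no search over graphs is needed. Suppose that we observe $M$ independent cells $x^{(1)},\dots,x^{(M)}$ and that the orders $m_j$ of the observed nodes are given. Choose an integer $Y$ and a threshold $\tau>0$, and set $z=(\log M)^{1/3}$. For each ordered pair of observed nodes, proceed as follows.

1. For $0\le y\le Y+1$, compute
$$
\widehat G_y=\frac1M\sum_{i=1}^M\frac{z^{x_j^{(i)}}}{(x_j^{(i)}!)^{m_j}}\,1\{x_k^{(i)}=y,\ x_j^{(i)}\le z^2\}.
$$
2. Form $\widehat S_Y$ from (4), setting it to zero if a denominator vanishes.
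3. Report the edge $k\to j$ if $\widehat S_Y>\tau$.

**Proposition 7** *In the setting of Theorem 4, suppose that $\min_{y\le Y}g_{jk}(y)<\sup g_{jk}$ for every edge within $O$. There is $\tau_0>0$ such that, for each $\tau\in(0,\tau_0)$, the algorithm returns exactly the edges within $O$ with probability tending to one as $M\to\infty$.*

For strictly monotone effects one can take $Y=1$. The constant $\tau_0$ depends on the model. Ranking the pairs by $\widehat S_Y$ requires no threshold, and with probability tending to one it places every edge above every non-edge.

## 5. Examples

### 5.1 Effects on Zero Inflation Alone

Take two independent zero-inflated Poisson nodes with $\gamma_j=\lambda_j=1$ and $\kappa_j=1/2$, and let $P$ be their stationary distribution. For small $\varepsilon>0$, change four values:

$$
\begin{aligned}
\kappa_1(x_2=0)&=\tfrac12+\varepsilon/P(0,0), & \kappa_1(x_2=1)&=\tfrac12-\varepsilon/P(0,1),\\
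\kappa_2(x_1=0)&=\tfrac12-\varepsilon/P(0,0), & \kappa_2(x_1=1)&=\tfrac12+\varepsilon/P(1,0).
\end{aligned}
$$

Each value corresponds to a valid $\pi_j$. The change adds a probability flow of size $\varepsilon$ around the square $\{0,1\}^2$, so $P$ remains stationary. A feedback loop acting only through zero inflation can therefore be indistinguishable from independence.

### 5.2 The Role of the Kinetics

Take three nodes, write $I_j=1\{x_j\ge1\}$, and let $\lambda_j=\tfrac12+\varepsilon(I_{j+1}-I_{j+2})$, with indices modulo 3 and $0\le\varepsilon<1/2$. Let births occur at rate $\lambda_j$ and deaths at rate $I_j$, as in a queue. With the other nodes held fixed, $X_j$ relaxes to a geometric distribution with parameter $\lambda_j$.

The product distribution $P(x)\propto2^{-|x|}$ is stationary when $\varepsilon=0$. It remains so for all $\varepsilon$, because the balance equation at $x$ changes by

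$$
\varepsilon P(x)\sum_j(I_{j+1}-I_{j+2})(2I_j-1)=0 .
$$

Under these kinetics the complete graph and the empty graph have the same distribution. Under (2), where molecules decay independently, the same mechanisms satisfy Condition 2 and Theorem 4 finds all six edges.

## 6. Discussion

In a saturating ZiG network at equilibrium, direct regulation can be read from bivariate distributions in the presence of feedback, hidden variables and selection bias. The criterion requires no adjustment for other genes and no model of the hidden part of the system beyond Definition 1 and Condition 2.

The results concern the equilibrium of a dynamic model. Even on an acyclic graph, this equilibrium is generally not the product of the distributions (1), so our theorems do not settle the confounding problem for the static ZiG-DAG. An influence transmitted through a hidden protein or promoter counts as indirect and is not reported as an edge. The criterion also relies on rare large counts. Proposition 7 gives consistency but no useful finite-sample guarantee, and we have not evaluated the algorithm empirically.

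Three questions remain open. The first is whether the response curves of repressors are identifiable, since their scores involve the regulator's own birth rate, which is confounded. The second is whether the theory extends to unbounded latent effects and unknown capture efficiencies. The third is the sample complexity of recovering the graph.

## Appendix A. Proof of Proposition 3

Fix $j\ne k$ and abbreviate $m=m_j$, $\Lambda=\Lambda_j$ and $\theta=\theta_j<1$. Put $\ell=\lambda_j/\Lambda$, so that $\ell\le1$ almost surely. Constants $c,C>0$ and those implied by $O(\cdot)$ may depend on the model and on a fixed level $y$. They never depend on $z$ or on the variable $s$ introduced below.

### A.1 The Stationary Distribution

Since the process does not explode, Dynkin's formula gives $\mathrm E\,\mathcal L\varphi=0$ whenever $\varphi$ and $\mathcal L\varphi$ are bounded. For an indicator, this says that the probability flows into and out of the set are equal. We call this *balance*.

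**Lemma 8** *The measures $P(X=x,\,U\in\cdot\,)$, $x\in\mathbb N^V$, all have the same null sets. Every count has finite moments of all orders, and*

$$
P(X_j=n)\le C(n+1)^C\Lambda^n(n!)^{m-1}. \tag{7}
$$

*Moreover, Proposition 3(a) holds.*

**Proof** Let $x'$ be a neighbor of $x$ and let $D\subset\mathcal U$ be measurable. Balance for $\{x\}\times D$ and (5) give $P(X=x',U\in D)\le C_xP(X=x,U\in D)$. This proves the first claim.

Balance for $\{X_j\le n\}$ gives

$$
(n+1)P(X_j=n+1)\le(n+1)^m\{\Lambda+C/(n+1)\}\,P(X_j=n).
$$

Iteration proves (7). The same bound for the other nodes gives the moments.

For (a), it remains to prove a lower bound. Fix $0<\varepsilon<1-\theta$. Choose $x^*_{-j}$ and a set $D$ with $P(U\in D)>0$ such that $(1-\varepsilon)\Lambda\le\lambda_j(x^*_{-j},u)\le\Lambda$ on $D$. Put

$$
p_n=P(X_j=n,\ X_{-j}=x^*_{-j},\ U\in D)>0,\qquad t_n=\frac{n^{1-m}p_n}{\Lambda\,p_{n-1}} .
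$$

On the event defining $p_n$, transitions other than those of node $j$ have total rate bounded uniformly in $n$. Apply balance to this event, keep only the inflows due to node $j$, and divide by $\gamma_jnp_n$. The result is

$$
1+\theta+o(1)\ \ge\ \frac{1-\varepsilon+o(1)}{t_n}+\theta\,t_{n+1}.
$$

Hence $t=\liminf t_n>0$. If $t<1$, then passing to a subsequence with $t_n\to t$ gives $(1-t)(1-\theta t)\le\varepsilon$. In every case $t\ge1-\varepsilon/(1-\theta)$, and so

$$
P(X_j=n,\,X_k=x_k^*)\ge p_n\ge\Lambda^n(n!)^{m-1}\{1-\varepsilon/(1-\theta)\}^ne^{o(n)} .
$$

Balance for $\{X_j=n,X_k=y\}$ gives

$$
P(X_j=n,X_k=y\pm1)\le C(n+1)\,P(X_j=n,X_k=y).
$$

Moving from $x_k^*$ to any fixed level therefore costs only a polynomial factor in $n$. Letting $\varepsilon\downarrow0$ proves (a). ∎

### A.2 A Tilted Balance Equation

We now tilt the distribution and the generator, a standard device in large deviation theory (Chetrite and Touchette, 2015). Put

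$$
N=\Lambda z,\qquad W(n)=\frac{z^n}{(n!)^m},\qquad \mu(\varphi)=e^{-N}\,\mathrm E[W(X_j)\varphi(X,U)] .
$$

Let $w_y=\mu(1\{X_k=y\})=e^{-N}G_y(z)$, with $w_{-1}=0$. Write $\langle\cdot\rangle_y$ for expectation under $\mu$ conditioned on $X_k=y$.

By (7), the $\mu$-mass of $\{X_j=n\}$ is at most $C(n+1)^Ce^{-N}N^n/n!$. Poisson tail bounds, together with Proposition 3(a) at $n=\lfloor N\rfloor$, give for every $\delta>0$ and all large $N$

$$
\mu(1)\le CN^C,\qquad w_y\ge e^{-o(N)},\qquad \mu\big((1+X_j)^2\,1\{|X_j-N|>\delta N\}\big)\le e^{-c_\delta N}, \tag{8}
$$

where $c_\delta>0$. Let $T$ be $x_j/N$ clipped to the interval $[1/2,2]$, so that $\|T\|$ is bounded uniformly for $N\ge1$. Put

$$
v=(T-\ell)(1-\theta T).
$$

Let $\mathcal L_l$ denote the part of the generator due to births and deaths of node $l$.

**Lemma 9** *Let $\Theta$ be a function that does not depend on $x_k$, with $\|\Theta\|<\infty$. Let $\psi\ge0$ be a function of $x_k$ such that $(1+x_k)\psi$ is bounded. Then, uniformly in $\Theta$ and $\psi$,*

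$$
\mu(\Theta\,\mathcal L_k\psi)=\gamma_jN\mu(v\,\Theta\psi)+O\big(\|\Theta\|\{\mu(\psi)+e^{-cN}\sup\psi\}\big).
$$

**Proof** By (7), $W(X_j)$ has a finite moment of some order greater than one. Hölder's inequality then gives $\mathrm E[(1+|X|)W(X_j)]<\infty$. Let $\varphi=W\Theta\psi$. Apply stationarity to the positive and negative parts of $\varphi$, truncated to $\{|x|\le L\}$. As $L\to\infty$, the inflow and outflow integrals converge monotonically. Their limits are finite because the total jump rate is $O(1+|x|)$. Hence $\mathrm E\,\mathcal L\varphi=0$.

We evaluate $\mathcal L\varphi/W$. Node $k$ contributes $\Theta\,\mathcal L_k\psi$. A node $l\ne j,k$ jumps at rate $O(1+x_l)$, and each jump changes $\Theta$ by $O(\|\Theta\|/(1+x_l))$. These nodes therefore contribute $O(\|\Theta\|\psi)$. So do the latent jumps, by Condition 2(iii).

With $n=x_j$, node $j$ contributes $\psi$ times

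$$
(\tilde B+\tilde D-B_j-\gamma_jn)\,\Theta+\tilde B\{\Theta(x+e_j,u)-\Theta(x,u)\}+\tilde D\{\Theta(x-e_j,u)-\Theta(x,u)\},
$$

where $\tilde B=B_jz(n+1)^{-m}$ and $\tilde D=\gamma_jn^{m+1}/z$, with $\tilde D=0$ at $n=0$. For $N/2\le n\le2N$, (5) gives

$$
\tilde B=\gamma_jN\ell+O(1),\qquad \tilde D=\gamma_jN\theta T^2+O(1),\qquad B_j=\gamma_jN\theta\ell T+O(1),
$$

and $\gamma_jn=\gamma_jNT$. In this range the contribution of node $j$ is thus $-\gamma_jNv\,\Theta\psi+O(\|\Theta\|\psi)$. Outside this range all coefficients, including $Nv$, are $O((N+n)^2)$. By (8), the corresponding integrals are $O(\|\Theta\|e^{-cN}\sup\psi)$. ∎

Take $\psi=1\{x_k=y\}$. By (8), $\langle|T-1|\rangle_y\to0$. Hence, for every $\Theta$ as in Lemma 9 that does not vary with $N$,

$$
\gamma_k(y+1)\,w_{y+1}\langle\Theta\rangle_{y+1}+w_{y-1}\langle B_k\Theta\rangle_{y-1}
=\gamma_j(1-\theta)\,Nw_y\,\{\langle(1-\ell)\Theta\rangle_y+o(1)\}. \tag{9}
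$$

The second term on the left is absent when $y=0$.

**Proof of Proposition 3(b)** Take $\Theta=1$ in (9). The left side is at most $C(w_{y+1}+w_{y-1})$. On the right side, $\langle1-\ell\rangle_y\ge1-\Lambda_{jk}(y)/\Lambda>0$. Divide by $zw_y$. ∎

### A.3 Excluding Spurious Edges

Fix $y$. For $s\in[0,1/2]$, define

$$
\psi_s(x)=\binom xy s^{x-y}\quad(x\ge y),\qquad \psi_s(x)=0\quad(x<y),
$$

where $0^0=1$, and regard $\psi_s$ as a function of $x_k$. Write $\dot\psi_s=\partial\psi_s/\partial s$ and

$$
H(s)=\mu(\psi_s),\qquad \mathrm E_s\varphi=\frac{\mu(\psi_s\varphi)}{H(s)},\qquad e(s)=1+\frac{w_{y-1}}{H(s)} .
$$

The functions $(1+x)\psi_s$ and $\dot\psi_s$ are uniformly bounded, so we may differentiate under $\mu$. The function $H$ is nondecreasing, with $H(0)=w_y$ and $H'(0)=(y+1)w_{y+1}$. Since $H(1/2)\le C\mu(1)$, the bounds (8) give

$$
\log H(1/2)-\log H(0)=o(N). \tag{10}
$$

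By (5), $B_k=\gamma_k\beta x_k+O(1)$, where $\beta=\lambda_k$ if $m_k=1$ and $\beta=0$ otherwise. The function $\beta$ lies in $[0,1)$, does not depend on $x_k$, and has finite norm. For $x\ge y$,

$$
x\psi_s(x-1)=\dot\psi_s(x),\qquad x\psi_s(x)=s\dot\psi_s(x)+y\psi_s(x),\qquad
\psi_s(x+1)=s\psi_s(x)\Big(1+\frac{y}{x+1-y}\Big).
$$

Since $B_k\,y/(x_k+1-y)=O(1)$ on $\{x_k\ge y\}$, these identities yield

$$
\mathcal L_k\psi_s=\gamma_k(1-s)(1-s\beta)\,\dot\psi_s+O\big(\psi_s+1\{x_k=y-1\}\big).
$$

Apply Lemma 9 with $\Theta/\{\gamma_k(1-s)(1-s\beta)\}$ in place of $\Theta$. This function has norm $O(\|\Theta\|)$, and the exponentially small error is absorbed by $H(s)\ge w_y$. We obtain

$$
\frac{\mu(\Theta\dot\psi_s)}{H(s)}=N\,\mathrm E_s[Z_s\Theta]+O\big(\|\Theta\|\,e(s)\big),\qquad
Z_s=\frac{\gamma_j}{\gamma_k}\cdot\frac{v}{(1-s)(1-s\beta)}, \tag{11}
$$

uniformly over $s\in[0,1/2]$ and over functions $\Theta$ that do not depend on $x_k$.

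The next lemma shows that a large initial slope of $\log H$ would persist and so contradict (10). The variance term that drives the argument is analogous to the one in the selection equation of Price (1970).

**Lemma 10** *Let $\ell^\circ$ be a function that depends on neither $x_k$ nor $N$, with $\|\ell^\circ\|<\infty$. Suppose that $|\ell-\ell^\circ|\le\eta(x_k)$ on $\{x_k\ge y\}$, where $\eta$ is nonincreasing and $\sigma^2=\sum_{x\ge y}\eta(x)^2<\infty$. Put $K=4\gamma_j/\gamma_k$. If $w_{y-1}=o(Nw_y)$, then*

$$
\limsup_{N\to\infty}\frac{(y+1)w_{y+1}}{Nw_y}\le5K\sigma .
$$

**Proof** Define $Z_s^\circ$ as $Z_s$ with $\ell^\circ$ in place of $\ell$. It does not depend on $x_k$, and $\|Z_s^\circ\|$ and $|\partial_sZ_s^\circ|$ are bounded uniformly in $s$ and $N$. Since $|1-\theta T|\le1$, we have $|Z_s-Z_s^\circ|\le K\eta(x_k)$ on the support of $\psi_s$.

Put $a(s)=\mathrm E_sZ_s^\circ$. By hypothesis $e(s)\le e(0)=o(N)$. Equation (11) with $\Theta=1$ therefore gives, uniformly in $s$,

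$$
\Big|\frac{H'(s)}{NH(s)}-a(s)\Big|\le K\sigma+o(1). \tag{12}
$$

Differentiating $a$ and using (11) with $\Theta=Z_s^\circ-a(s)$ gives

$$
\begin{aligned}
a'(s)&=\mathrm E_s[\partial_sZ_s^\circ]+\frac{\mu\big(\{Z_s^\circ-a(s)\}\dot\psi_s\big)}{H(s)}\\
&=N\,\mathrm E_s\big[\{Z_s^\circ-a(s)\}^2+(Z_s-Z_s^\circ)\{Z_s^\circ-a(s)\}\big]+O(e(s)).
\end{aligned}
$$

Completing the square, we find a constant $C_1>0$ such that

$$
a'(s)\ge-\tfrac14K^2N\,\mathrm E_s\,\eta(X_k)^2-C_1e(s). \tag{13}
$$

Suppose that the conclusion fails. Then there are $\delta>K\sigma$ and a sequence $N\to\infty$ along which $H'(0)/H(0)\ge5\delta N$. For large $N$ the right side of (12) is at most $\delta$, so $a(0)\ge4\delta$. Put $\varepsilon=\min\{1/2,\delta/C_1\}$. Let $s_*$ be the largest number in $[0,\varepsilon]$ such that $a\ge2\delta$ on $[0,s_*]$. By (12),

$$
H'(s)/H(s)\ge\delta N\qquad(0\le s\le s_*). \tag{14}
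$$

We integrate the two error terms in (13) over $[0,s_*]$. By (14),

$$
\int_0^{s_*}e(s)\,ds\le\varepsilon+\frac{w_{y-1}}{\delta Nw_y}=\varepsilon+o(1).
$$

Next, $\psi_s\le2^i\psi_{s/2}$ on $\{x_k\le y+i\}$. For $s\le s_*$, (14) then gives

$$
\mathrm E_s1\{X_k\le y+i\}\le\min\{1,\,2^iH(s/2)/H(s)\}\le\min\{1,\,2^ie^{-\delta Ns/2}\}.
$$

The integral of the last expression over $s\ge0$ is at most $2(i+1)/(\delta N)$. On $\{X_k\ge y\}$ we can write

$$
\eta(X_k)^2=\sum_{i\ge0}\{\eta(y+i)^2-\eta(y+i+1)^2\}\,1\{X_k\le y+i\}.
$$

Summation by parts yields $N\int_0^{s_*}\mathrm E_s\,\eta(X_k)^2\,ds\le2\sigma^2/\delta$. Hence

$$
a(s_*)\ge4\delta-\frac{K^2\sigma^2}{2\delta}-C_1\varepsilon-o(1)\ge\frac52\delta-o(1).
$$

For large $N$ this exceeds $2\delta$, so continuity forces $s_*=\varepsilon$. Then (14) gives $H(\varepsilon)\ge H(0)e^{\delta\varepsilon N}$, which contradicts (10). ∎

**Lemma 11** *Suppose that $\lambda_j$ does not depend on $x_k$ within $\{x_k\ge y_0\}$, and that $w_{y_0-1}=o(Nw_{y_0})$. Then $A_y\to0$ and $R_y\to0$ for all $y\ge y_0$.*

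**Proof** Let $\ell^\circ$ be $\ell$ evaluated at $x_k=y_0$. We argue by induction on $y\ge y_0$, with the hypothesis $w_{y-1}=o(Nw_y)$. Lemma 10 with $\eta=0$ gives $w_{y+1}=o(Nw_y)$, that is, $A_y\to0$. Equation (9) with $\Theta=1$ then gives $\langle1-\ell^\circ\rangle_y\to0$.

Fix $\varepsilon>0$, and let $\Theta$ be $1-(1-\ell^\circ)/\varepsilon$ clipped to $[0,1]$. Then $\|\Theta\|<\infty$, $\langle\Theta\rangle_y\to1$ and $(1-\ell^\circ)\Theta\le\varepsilon$. Apply (9) at level $y+1$ and discard its first term, which is nonnegative. Since $B_k\ge c$ on $\{x_k=y\}$,

$$
c\,w_y\{1-o(1)\}\le\gamma_jNw_{y+1}\{\varepsilon+o(1)\}.
$$

As $\varepsilon$ is arbitrary, $w_y=o(Nw_{y+1})$. This says that $R_y\to0$, and it is also the induction hypothesis at $y+1$. ∎

**Proof of Proposition 3(c)** Apply Lemma 11 with $y_0=0$, recalling that $w_{-1}=0$. ∎

## Appendix B. Proof of Theorem 4

Write $g=g_{jk}$ and

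$$
\lambda_j=h_j^{-1}\big(g(x_k)+\xi\big),\qquad \xi=\sum_{l\ne j,k}g_{jl}(x_l)+\nu_j(u).
$$

Both $g$ and $\xi$ are bounded, by Condition 2(i). By the first claim of Lemma 8, the essential supremum $\bar\xi$ of $\xi$ on $\{X_k=y\}$ is the same for all $y$. Therefore

$$
\Lambda_{jk}(y)=h_j^{-1}\big(g(y)+\bar\xi\big),\qquad \Lambda_j=h_j^{-1}\big(\sup g+\bar\xi\big). \tag{15}
$$

If $g(y)<\sup g$ for some $y\le Y$, then Proposition 3(b) gives $\liminf S_Y>0$. Such a $Y$ exists whenever $g$ is not constant. If $g$ is constant, then Proposition 3(c) gives $S_Y\to0$ for every $Y$.

By Proposition 3(a), two models with the same distribution of $(X_j,X_k)$ have the same $m_j$, and hence the same scores. They therefore agree on the presence of $k\to j$. ∎

## Appendix C. Proof of Theorem 5

We keep the notation of Appendices A and B.

**Part (a).** Let $g(y)<g(0)$. By (15) and monotonicity, there is $\delta>0$ such that $1-\ell\ge\delta$ almost surely on $\{X_k\ge y\}$. Suppose that $w_{y-1}=o(Nw_y)$ along some sequence. By (8), $\mathrm E_s|T-1|\to0$ uniformly in $s$. Equation (11) with $\Theta=1$ then gives, along that sequence,

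$$
\frac{H'(s)}{NH(s)}\ge\frac{\gamma_j}{\gamma_k}(1-\theta)\,\delta-o(1)\qquad\text{uniformly on }[0,1/2].
$$

This contradicts (10). Hence $\liminf R_{y-1}>0$.

**Part (b).** Let $y^*\in\{1,2,\dots,\infty\}$ be the first level at which $g$ equals $g(\infty)$. Put

$$
\delta_y=\langle1-\ell\rangle_y,\qquad \rho_y=\frac{\gamma_k(y+1)w_{y+1}}{\gamma_j(1-\theta)Nw_y}.
$$

We claim that for every finite $y\le y^*$,

$$
w_{y-1}=o(Nw_y)\qquad\text{and}\qquad\rho_y=\delta_y+o(1). \tag{16}
$$

The first statement holds at $y=0$, and at any level it implies the second by (9). If $y<y^*$, then $\delta_y\ge1-\Lambda_{jk}(y)/\Lambda>0$. The second statement then gives $w_{y+1}\ge cNw_y$, which implies the first at $y+1$. This proves (16).

Together with Lemma 11 when $y^*$ is finite, (16) shows that $R_y\to0$ for all $y$. Lemma 11 also proves (6) for $y\ge y^*$, where both sides vanish.

Now assume the summability condition and let $y<y^*$. Put

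$$
\ell^\circ=h_j^{-1}\big(g(\infty)+\xi\big)/\Lambda,\qquad\omega=1-\ell^\circ .
$$

Then $\|\omega\|<\infty$, and $0\le\omega\le1-\ell$ almost surely. On $\{X_k=y\}$, both $\omega$ and $1-\ell$ are decreasing functions of the scalar $\xi$, so their covariance is nonnegative. Equation (9) with $\Theta=\omega$ gives

$$
\rho_y\langle\omega\rangle_{y+1}=\langle(1-\ell)\omega\rangle_y+o(1)\ge\delta_y\langle\omega\rangle_y+o(1).
$$

Since $\delta_y$ is bounded away from zero, (16) yields $\langle\omega\rangle_y\le\langle\omega\rangle_{y+1}+o(1)$. Iterating up to any finite $Y$ with $y\le Y\le y^*$, we obtain

$$
\limsup\langle\omega\rangle_y\le\limsup\delta_Y=\limsup\rho_Y\le C\Big[\sum_{x\ge Y}\{g(\infty)-g(x)\}^2\Big]^{1/2}.
$$

The last step is Lemma 10 at level $Y$, with $\eta(x)$ a fixed multiple of $g(\infty)-g(x)$. This choice is valid because $h_j^{-1}$ is Lipschitz on the relevant interval, and the resulting constant $C$ does not depend on $Y$.

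Take $Y=y^*$ if $y^*$ is finite, and let $Y\to\infty$ otherwise. It follows that $\langle\omega\rangle_y\to0$. Hence $\xi\to\bar\xi$ in probability under $\langle\cdot\rangle_y$, and (15) gives $\delta_y\to1-\Lambda_{jk}(y)/\Lambda$. Since $N=\Lambda z$, (16) now yields (6). ∎

## Appendix D. Proofs of Corollary 6 and Proposition 7

**Proof of Corollary 6** Let $\tilde P$ be the recorded distribution of $(X_j,X_k)$ among selected cells. The overall selection probability lies in $[c,1]$, so

$$
c\,P(X_j=n,X_k=y)\le\tilde P(n,y)\le c^{-1}P(X_j=n,X_k=y).
$$

This holds for all $n,y$ under selection alone, and for $n,y\ge1$ under dropout. In either case, Proposition 3(a) at $y=1$ recovers $m_j$.

The term $n=0$ contributes at most one to each generating function, whereas $G_y(z)\to\infty$ by (8). Hence, for large $z$, each score $A_y$ or $R_y$ changes by a factor bounded away from zero and infinity. This holds for all $y$ under selection alone, and for $y\ge1$ under dropout. Part (a) follows.

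For (b), the retained scores of a non-edge tend to zero. For an edge, apply Proposition 3(b) at a level $y\ge2$, which involves only retained scores. By Theorem 5, a repressing edge has $\liminf R_y>0$ for all large $y$, whereas an activating edge has $R_y\to0$ for all $y$. ∎

**Proof of Proposition 7** For large $z$ we have $z^2>2N$. By (8), the truncation therefore changes $G_y(z)$ by a factor $1+o(1)$. Each summand of $\widehat G_y$ is at most $\exp(Cz^2\log z)=M^{o(1)}$, so $\operatorname{Var}\widehat G_y\le M^{-1+o(1)}$. Since $G_y(z)\to\infty$, Chebyshev's inequality gives $\widehat G_y/G_y(z)\to1$ in probability.

It follows that $\widehat S_Y/S_Y(z)\to1$ in probability for each of the finitely many pairs. Let $\tau_0$ be the minimum of one and the values of $\liminf S_Y$ over the edges within $O$. Theorem 4 completes the proof. ∎
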